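# A short proof of directional convergence and alignment in deep learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji and Telgarsky proved that once gradient flow on a definable homogeneous network has small enough exponential or logistic risk, the normalized weights trace a curve of finite length, and therefore converge. We give a short proof under the same assumptions, which allow ReLU and max-pooling layers. The proof compares the flow with one definable curve crossing the level sets of the normalized margin. It invokes no Kurdyka–Łojasiewicz inequality and no Sard theorem, and its length bound is uniform over initializations whose norm and smoothed margin are bounded below. We also give a short proof of their alignment theorem, and remove definability from its hypotheses when gradients are locally Lipschitz.

## 1 Introduction

When a homogeneous network fits its training data, the cross-entropy loss drives its weights $W_t$ to infinity. The classifier depends only on the direction $W_t/\|W_t\|$, so the natural question is whether this direction settles down. Lyu and Li (2019) showed that a smoothed margin increases along the flow, but also gave a smooth example in which the direction spirals forever. Ji and Telgarsky (2020) excluded such behavior for networks definable in an o-minimal structure, a class containing the standard layers.

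This paper gives new proofs of their two theorems.

1. **Directional convergence:** the path of $W_t/\|W_t\|$ has finite length.
2. **Alignment:** for networks with locally Lipschitz gradients, the angle between the weights and the negative gradient tends to zero.

### 1.1 First result: directional convergence

The original proof splits the flow into two regimes, according to the ratio between the spherical and radial parts of a subgradient. It develops a separate unbounded Kurdyka–Łojasiewicz inequality for each. These rest on a bounded version of the inequality, on curve selection at infinity, and on a nonsmooth Sard theorem for asymptotic critical values.

We work instead with one explicit quantity $h$, which bounds how far the direction $u$ turns per unit gain in the logarithmic margin $f$. A short computation gives two opposite inequalities (cf. Lemma 3.5):
$$
\|u'\|\le h f'\quad\text{along the flow},\qquad\quad h f'\le\|u'\|+|\rho'|\quad\text{along any curve}.
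$$
Here $\rho$ is a constant multiple of $\|W\|^{-L/2}$, and $L$ is the degree of homogeneity. We apply the second inequality to a definable curve that nearly maximizes $h$ on each level set of $f$. On that curve $u$ and $\rho$ are bounded with piecewise monotone coordinates, so they have finite length. The first inequality then bounds the length of the normalized flow.

### 1.2 Second result: gradient alignment

For alignment we measure time by $\ln\|W_t\|$. In this time scale the squared angle between the weights and the negative gradient is integrable, and the gradient norm grows at most exponentially. The second fact prevents the angle from having narrow spikes, so the first forces it to zero (cf. Theorem 4.1).

### 1.3 Further related work

**Directional convergence.** The smoothed margin, and the radial–spherical computation showing that it increases, are due to Lyu and Li (2019). The bounded error in Euler's identity (Lemma 3.4) is an observation of Ji and Telgarsky (2020). We reprove both, with a smoothing that treats the two losses together.

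Choosing a nearly worst point on each level set is the idea behind the inequality of Kurdyka (1998), and it also occurs inside the proofs of Ji and Telgarsky. The resulting curve is called a *talweg* (Bolte et al., 2010). Our Lemma 3.6 is an abstract form of the talweg integrability argument, for which see Daniilidis and Drusvyatskiy (2014, Theorem 4.4). Powers of the radius serve as auxiliary quantities in work on Thom's gradient conjecture (Kurdyka et al., 2000; Grandjean, 2007) and in the second inequality of Ji and Telgarsky. Our contribution is the pair of inequalities above, which lets one such curve replace the two-regime analysis.

Cai et al. (2025) extend directional convergence to nearly homogeneous networks, using the two inequalities of Ji and Telgarsky. Do et al. (2026) prove finite spherical length for every definable $C^1$ potential. Their theorem needs no homogeneity, but its proof is much longer, and the $C^1$ hypothesis excludes the ReLU. Two further preprints concern the stronger property of non-oscillation (Ding, 2026; arXiv:2612.33902); we have not examined their proofs. None of these results is used below.

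**Alignment.** The integrability of the squared angle comes from Lyu and Li (2019). Controlling the gradient norm through concavity of the soft minimum is the strategy of Ji and Telgarsky (2020). They decompose the Hessian in order to make the growth of the normalized gradient integrable. We need only a constant bound on its growth rate, and finish with a one-sided form of the lemma of Barbălat (1959).

## 2 Preliminaries and assumptions

Throughout, $\|\cdot\|$ is the Euclidean norm. Apart from elementary analysis, the proofs use only the standard facts in this section.

**Clarke subdifferentials and arcs.** For a locally Lipschitz $F:\mathbb R^k\to\mathbb R$, the Clarke subdifferential $\partial F(W)$ is the convex hull of all limits of $\nabla F(W_j)$, where $W_j\to W$ through points of differentiability. An *arc* is a curve that is absolutely continuous on compact intervals. A locally Lipschitz function of an arc is again an arc, and the length of an arc is the integral of its speed.

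**O-minimal structures.** An o-minimal structure is a family of subsets of the spaces $\mathbb R^m$, called *definable* sets. It contains the algebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are exactly the finite unions of points and open intervals. A function is definable if its graph is.

Any set described by a first-order formula in definable sets is definable (van den Dries and Miller, 1996, Appendix A). This covers compositions, inverses, suprema, gradients and closures. It also covers the graph of $\partial F$ for definable $F$, since by Carathéodory's theorem convex combinations of $k+1$ points suffice. We use three further facts.

- **(F1) Monotonicity** (van den Dries and Miller, 1996, 4.1). A definable real function on an open interval is $C^1$ and monotone on each piece left after removing finitely many points. In particular, if it is bounded, then its derivative is absolutely integrable.
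- **(F2) Definable choice** (van den Dries and Miller, 1996, 4.5). If $A\subset\mathbb R\times\mathbb R^m$ is definable with projection $I\subset\mathbb R$, then some definable $\gamma:I\to\mathbb R^m$ has its graph in $A$.
- **(F3) Chain rule** (Davis et al., 2020, Theorem 5.8). If $F:\mathbb R^k\to\mathbb R$ is locally Lipschitz and definable, and $W$ is an arc, then at almost every time $(F\circ W)'=\langle v,W'\rangle$ for all $v\in\partial F(W)$.

Fact (F3), which the original proof also imports, serves only to accommodate nonsmooth layers. For $C^1$ functions it is the ordinary chain rule.

**The network model.** Given examples $(x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$ and a network $\Phi$ with parameters $W\in\mathbb R^k$, put
$$
p_i(W):=y_i\Phi(x_i;W),\qquad \mathcal L(W):=\sum_{i=1}^n\ell(p_i(W)).
$$
The loss $\ell(z)$ is either $e^{-z}$ or $\ln(1+e^{-z})$.

**Assumption 1.** The $p_i$ are locally Lipschitz and definable in an o-minimal structure containing the exponential function. For some $L>0$, they satisfy $p_i(cW)=c^Lp_i(W)$ for all $c\ge0$.

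**Gradient flow.** A *flow* is an arc $W:[0,\infty)\to\mathbb R^k$ with $\dot W_t\in-\partial\mathcal L(W_t)$ for almost every $t$.

**Assumption 2.** $\mathcal L(W_0)<\ell(0)$.

These are the two assumptions of Ji and Telgarsky (2020).

## 3 Directional convergence

The open set $\Omega:=\{\mathcal L<\ell(0)\}$ omits the origin, since $\mathcal L(0)=n\ell(0)$. On $\Omega$, define
$$
r:=\|W\|,\qquad u:=\frac Wr,\qquad \alpha:=\ln\frac{\ell(0)}{\mathcal L(W)}>0,\qquad f:=\frac1L\ln\frac{\alpha}{r^L}.
$$
Thus $\alpha$ is a smoothed margin, and $f$ is its normalized version on a logarithmic scale. Every point of $\Omega$ lies, for some $\delta>0$, in
$$
\Omega_\delta:=\{W\in\Omega:\ r\ge\delta,\ \alpha\ge\delta r^L\}.
$$

**Theorem 3.1.** *Under Assumptions 1 and 2, for either loss, the curve $u_t=W_t/\|W_t\|$ has finite length and hence converges. Moreover, for each $\delta>0$, a single bound on the length holds for all flows starting in $\Omega_\delta$.*

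The first sentence is Theorem 3.1 of Ji and Telgarsky (2020). Their corollary on margins follows from $p_i(W_t)/\|W_t\|^L=p_i(u_t)$.

**Corollary 3.2.** *Under Assumptions 1 and 2, each normalized margin $p_i(W_t)/\|W_t\|^L$ has a limit.*

### 3.1 A proof of Theorem 3.1

Fix $\delta>0$. The theorem reduces to the following bound, in which $\infty\cdot0=0$.

**Lemma 3.3.** *There is a Borel function $H:\mathbb R\to[0,\infty]$ with finite integral such that every flow starting in $\Omega_\delta$ stays there and satisfies, almost everywhere,*
$$
\dot f\ge0\qquad\text{and}\qquad\|\dot u\|\le H(f)\,\dot f .
$$

Indeed, $f(W_t)$ is then a nondecreasing arc, so the substitution $z=f(W_t)$ gives
$$
\int_0^\infty\|\dot u\|\,dt\le\int_0^\infty H(f)\,\dot f\,dt\le\int_{\mathbb R}H(z)\,dz<\infty,
$$
which proves Theorem 3.1.

We prove Lemma 3.3 in three steps. The first shows that $\alpha$ obeys Euler's identity for homogeneous functions up to a bounded error. Put
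$$
\phi(z):=\ln\frac{\ell(0)}{\ell(z)},\qquad q_i:=\frac{\ell(p_i)}{\mathcal L}=e^{\alpha-\phi(p_i)},\qquad \beta:=\sum_i q_i\,p_i\,\phi'(p_i),
$$
and note that $q$ is a probability vector.

**Lemma 3.4.** *For $W\in\Omega$ and $v\in\partial\mathcal L(W)$,*
$$
\langle -v,W\rangle=L\beta\mathcal L,\qquad 0\le\beta-\alpha\le1+\ln n,\qquad \alpha\le\min_ip_i .
$$

*Proof.* Where $\mathcal L$ is differentiable, differentiating $\mathcal L(cW)=\sum_i\ell(c^Lp_i(W))$ at $c=1$ gives $\langle-\nabla\mathcal L,W\rangle=L\beta\mathcal L$. The right side is continuous in $W$, so this identity passes to limits and convex combinations, and hence to every $v$.

For the exponential loss $\phi'=1$. For the logistic loss,
$$
\phi'(z)=\frac{1-e^{-\ell(z)}}{\ell(z)}=\int_0^1e^{-\tau\ell(z)}\,d\tau. \tag{1}
$$
In both cases $\phi(0)=0$, and $\phi'$ is nondecreasing and at most $1$. Also $\ell(z)\le e^{-z}$ and $\ell(0)\ge1/e$. Therefore
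$$
\phi(z)\le z\phi'(z)\le z\le\phi(z)+1\qquad\text{for }z\ge0. \tag{2}
$$
Since $\ell(p_i)\le\mathcal L<\ell(0)$, we have $p_i>0$ and $\alpha\le\phi(p_i)\le p_i$. By (2), $\beta$ exceeds
$$
\sum_iq_i\phi(p_i)=\alpha+\sum_iq_i\ln(1/q_i)
$$
by an amount in $[0,1]$. The last sum is an entropy, so it lies in $[0,\ln n]$. ∎

The second step is the main computation. For $W\in\Omega$ and $v\in\partial\mathcal L(W)$, Lemma 3.4 lets us write
$$
-\frac{r\,v}{L\alpha\mathcal L}=(1+\epsilon)u+\xi,\qquad\text{where }\xi\perp u\text{ and }\epsilon:=\frac{\beta-\alpha}{\alpha}\ge0. \tag{3}
$$
On $\Omega_\delta$ it also gives $\epsilon\le Cr^{-L}$, with $C:=(1+\ln n)/\delta$. Define
$$
h(W,v):=\frac{\|\xi\|}{\|\xi\|^2+\epsilon}\quad(\text{with }h:=0\text{ if }\xi=0),\qquad\quad \rho(W):=\frac{\sqrt C}{L}\,r^{-L/2}.
$$

**Lemma 3.5.**

(a) *A flow starting in $\Omega_\delta$ stays there. Almost everywhere, it satisfies $\dot f\ge0$ and $\|\dot u\|\le h(W,-\dot W)\,\dot f$.*

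(b) *Almost everywhere along any arc in $\Omega_\delta$, we have $h(W,v)\,f'\le\|u'\|+|\rho'|$ for all $v\in\partial\mathcal L(W)$.*

*Proof.* Along any arc in $\Omega$ we have $W'/r=u'+(r'/r)u$ with $u'\perp u$. By (F3) and (3), almost everywhere and for all $v\in\partial\mathcal L(W)$,
$$
f'=-\frac{\langle v,W'\rangle}{L\alpha\mathcal L}-\frac{r'}r=\langle\xi,u'\rangle+\epsilon\,\frac{r'}r. \tag{4}
$$

(a) Take $v=-\dot W$. While the flow is in $\Omega$, (F3) gives $\dot{\mathcal L}=-\|\dot W\|^2\le0$, so it never leaves $\Omega$. With $\lambda:=L\alpha\mathcal L/r^2>0$, equation (3) reads $\dot W/r=\lambda((1+\epsilon)u+\xi)$. Together with (4), this gives
$$
\dot u=\lambda\xi,\qquad \frac{\dot r}r=\lambda(1+\epsilon),\qquad \dot f=\lambda\big(\|\xi\|^2+\epsilon+\epsilon^2\big). \tag{5}
$$
Thus $r$ and $f$ are nondecreasing, so the flow stays in $\Omega_\delta$. Moreover $h\dot f\ge\lambda\|\xi\|=\|\dot u\|$.

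(b) We have $h\|\xi\|\le1$, and $h\sqrt\epsilon\le\frac12$ by the AM–GM inequality. Multiplying (4) by $h$ and using $\epsilon\le Cr^{-L}$,
$$
hf'\le\|u'\|+\frac{\sqrt\epsilon}2\,\frac{|r'|}r\le\|u'\|+\frac{\sqrt C}2\,r^{-L/2-1}|r'|=\|u'\|+|\rho'|. \qquad∎
$$

The third step passes from single curves to whole level sets, and has nothing to do with networks. A *section* of a function $f:X\to\mathbb R$ is a map $\gamma$ from an open interval to $X$ with $f(\gamma(z))=z$.

**Lemma 3.6.** *Let $f:X\to\mathbb R$ and $h:X\to[0,\infty)$ be definable. Suppose $h\circ\gamma$ is integrable for every definable section $\gamma$ of $f$. Then*
$$
H(z):=\sup\{h(x):x\in X,\ f(x)=z\}
$$
*is Borel and has finite integral over $f(X)$.*

*Proof.* The subsets $\{H=\infty\}$ and $\{H<\infty\}$ of $f(X)$ are definable, so each is a finite union of points and open intervals.

If the first contained a bounded interval $(b,c)$, then (F2) would give a definable section on it with $h(\gamma(z))\ge1/(z-b)$. This is not integrable, so $\{H=\infty\}$ is finite.

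On each interval of the second set, $H$ is definable, and thus piecewise continuous by (F1). There (F2) gives a definable section with $h\circ\gamma\ge H/2$, so $H$ is integrable on that interval. ∎

*Proof of Lemma 3.3.* Regard $f$ and $h$ as functions on
$$
X:=\{(W,v):W\in\Omega_\delta,\ v\in\partial\mathcal L(W)\}.
$$
Because $\exp$ is definable, so are logarithms and real powers, and hence so are $X$, $f$, $h$ and $\rho$.

Let $\gamma(z)=(W(z),v(z))$ be a definable section of $f$. By (F1), $W(z)$ is $C^1$ away from finitely many points. On each piece Lemma 3.5(b) applies with $f'=1$, giving
$$
h\circ\gamma\le\|u'\|+|\rho'|\qquad\text{almost everywhere}.
$$
The coordinates of $u$ and the function $\rho$ are definable in $z$, and they are bounded since $\|u\|=1$ and $r\ge\delta$. By (F1), the right side is integrable.

Lemma 3.6 now provides an integrable $H$, which we extend by zero outside $f(X)$. Since $h\le H(f)$ on $X$, Lemma 3.5(a) finishes the proof. ∎

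## 4 Alignment between the weights and the gradient

Let $\theta_t$ be the angle between $W_t$ and $-\nabla\mathcal L(W_t)$.

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold, except possibly for definability, and each $p_i$ has a locally Lipschitz gradient away from the origin. Then $\theta_t\to0$.*

For definable networks, Theorem 3.1 then shows that $W_t$ and $-\nabla\mathcal L(W_t)$ have a common limiting direction. Ji and Telgarsky (2020, Theorem 4.1) prove $\theta_t\to0$ when the $p_i$ are, in addition, definable or $C^2$.

### 4.1 A proof of Theorem 4.1

Since $\mathcal L$ is $C^1$ on $\Omega$, Lemma 3.4, Lemma 3.5(a) and (5) hold without definability, and the flow is $C^1$. Choose $\delta$ with $W_0\in\Omega_\delta$. Constants in $O(\cdot)$ do not depend on time.

**Changing time.** The ratio $\alpha/r^L=e^{Lf}$ is nondecreasing, and by Lemma 3.4 it is at most the maximum of $p_1$ on the unit sphere. It therefore has a limit $a\in(0,\infty)$.

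The same lemma gives $r\dot r=L\beta\mathcal L\ge L\alpha(W_0)\mathcal L>0$. If $r$ were bounded, then $\mathcal L$ would be bounded away from zero and $r^2$ would grow at least linearly, a contradiction. Hence $r\to\infty$, and so $\beta/r^L\to a$. From now on time is $s:=\ln r$, and primes denote $d/ds$.

**Integrability.** By (3), $\theta<\pi/2$ and $\tan\theta=\|\xi\|/(1+\epsilon)$. By (5), $f'\ge\|\xi\|^2/(1+\epsilon)\ge\tan^2\theta$. Consequently
$$
\psi:=-\ln\cos\theta=\tfrac12\ln(1+\tan^2\theta)
$$
satisfies $0\le\psi\le f'$. As $f$ is bounded, $\psi$ is integrable in $s$.

**Growth of the gradient.** Put $g_i:=\phi'(p_i)\nabla p_i$ and $g:=\nabla\alpha=\sum_iq_ig_i$. These are locally Lipschitz in $s$. The velocity $W'$ is parallel to $g$, with $\langle W',W\rangle=r^2$ and $\langle g,W\rangle=L\beta>0$. Hence
$$
W'=\mu g,\qquad \mu:=\frac{r^2}{L\beta}=O(r^{2-L}).
$$
Differentiating $q_i=e^{\alpha-\phi(p_i)}$ gives $q_i'=-\mu q_i\langle g_i-g,g\rangle$. Since $\sum_iq_i'=0$,
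$$
\sum_iq_i'\langle g_i,g\rangle=\sum_iq_i'\langle g_i-g,g\rangle=-\mu\sum_iq_i\langle g_i-g,g\rangle^2\le0 .
$$
It follows that $\langle g',g\rangle\le\|g\|\max_i\|g_i'\|$ almost everywhere.

Each $\nabla p_i$ is $(L-1)$-homogeneous, and is bounded and Lipschitz on the compact shell $\frac12\le\|W\|\le2$. Thus $\|\nabla p_i\|=O(r^{L-1})$ and $\|(\nabla p_i)'\|=O(r^{L-2})\|W'\|$. For $z>0$ we have $0\le\phi''(z)\le|\ell'(z)|\le1/z$, by (1) for the logistic loss and trivially for the exponential loss. As $p_i\ge\alpha\ge\delta r^L$, this gives $\phi''(p_i)=O(r^{-L})$. Therefore
$$
\|g_i'\|\le\phi''(p_i)\|\nabla p_i\|^2\|W'\|+\|(\nabla p_i)'\|=O(r^{L-2})\,\mu\|g\|=O(\|g\|).
$$
So $(\ln\|g\|)'\le K$ almost everywhere, for some constant $K\ge0$.

**Conclusion.** From $\cos\theta=L\beta/(r\|g\|)$ we get
$$
\psi=\ln\|g\|+(1-L)s-\ln\frac{L\beta}{r^L},
$$
and the last term converges. Fix $\eta>0$. As $s\to\infty$, uniformly over $\sigma\in[s-\eta,s]$,
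$$
\psi(s)\le\psi(\sigma)+(K+1)\eta+o(1).
$$
Average over $\sigma$. Integrability gives $\int_{s-\eta}^s\psi\to0$, so $\limsup\psi\le(K+1)\eta$. Since $\eta$ was arbitrary, $\psi\to0$, and thus $\theta\to0$. ∎

## 5 Concluding remarks and open problems

In the proof of Theorem 3.1, homogeneity and the form of the loss matter only through the estimate $0\le\epsilon\le Cr^{-L}$. Any negative power of $r$ would serve equally well, which may be useful for other losses and architectures.

The length bound depends on the number of monotone pieces of the selected curve. It would be interesting to estimate this number in terms of width, depth and sample size. Another question is whether the comparison in Lemma 3.5 has a counterpart for stochastic subgradient descent, where the margin need not be monotone.
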